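# On the fewest neurons of continuous real-time networks for $l_1$-norm programming

Claude

*Autonomous unpublished manuscript*

*Keywords:* Neural network; $l_1$-norm programming; Stability; Lower bound; State dimension

**Abstract.** This paper bounds the least number of neurons needed to solve the $l_1$-norm problem with $n$ variables, $m$ equality constraints and box constraints. The networks may be arbitrarily nonlinear. They must be continuous in the state and the data, have unique trajectories, and be correct at every equilibrium. They must also stay bounded and settle uniformly on compact sets of full-rank, strictly feasible instances. If the constraint matrix enters through $k\ge2$ matrix–vector products and $4\le m\le n/2$, the least number of neurons lies between $M-2$ and $M$, where $M=\max\{m+n-2k+4,\ n\}$. In this class and range, the $(m+n)$-neuron model of Li, Gao, Li and Liu is therefore within two neurons of optimal for $k=2$, and $n-2$ neurons are necessary even when matrix inversion is free.

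## 1. Introduction

We study the problem

$$\begin{cases}\min & \|x\|_1\\ \text{s.t.} & Dx=d,\ x\in\Omega=[l,h],\end{cases}\tag{1}$$

where $D\in R^{m\times n}$, $d\in R^m$, $1\le m<n$, and $l,h\in R^n$ satisfy $l_i<h_i$ for all $i$.

Problem (1) is a basic model of sparse signal recovery, and many recurrent networks have been designed to solve it in analog hardware. Every neuron, that is, every state variable, costs an integrator, so these designs are compared by their number of neurons. Li, Gao, Li and Liu [1] reduced this number to $m+n$, from $m+2n$ or more in earlier continuous models (see [2] and the comparison in [1]). Their circuit multiplies once by $D$ and once by $D^T$. The models with $n$ neurons discussed in [1] are discontinuous. Without the box, $n$ neurons also suffice if $(DD^T)^{-1}$ is available [3]. The linearized Bregman method needs only $m$ states, but it is exact only when a parameter exceeds a threshold depending on the data [4]. These comparisons leave open how small a network can be.

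The closest lower bounds that we know of are the minimal lifting theorems of Ryu [5] and Malitsky and Tam [6], and their extensions [7,8]. They concern linear combinations of resolvent or forward steps that must work for general monotone operators. They do not apply to nonlinear circuits, or to circuits tailored to (1). Memory–query bounds [9,10] count bits for general convex objectives given by an oracle. The topological barrier in [11] concerns the existence of stable dynamics rather than their size. Counting the parameters of a solution does not settle the question either: a nondegenerate primal–dual solution of (1) is described by an active set and only $2m$ real numbers.

Let $N_k$ be the least number of neurons of a continuous network that uses $k$ products with $D$ or $D^T$ and solves (1) in real time, in the sense of Definitions 1 and 2 below. For $4\le m\le n/2$ and every $k\ge2$, we prove

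$$\max\{m+n-2k+2,\ n-2\}\ \le\ N_k\ \le\ \max\{m+n-2k+4,\ n\}.\tag{2}$$

Thus the model in [1] cannot be improved by more than two neurons within this class without additional products. Each additional product is worth two neurons until about $n$ remain, and no continuous preprocessing of the data goes below $n-2$. In the same range, we show that a network with fewer than $n-2$ neurons has worst-case error at least of order $1/L$, where $L$ is a sufficiently large Lipschitz bound for its output map with respect to the data.

In what follows, $m$, $n$ and $\Omega$ are fixed. An instance $I=(D,d)$ is *admissible* if $\operatorname{rank}D=m$ and $Dx=d$ has a solution in the interior of $\Omega$. The admissible instances form an open set $\mathcal A$. We write $\|\cdot\|$ for the Euclidean norm of all entries and $P_C$ for the projection onto a closed convex set $C$.

Section 2 defines the class of networks and constructs a model attaining the upper bound. Section 3 proves the lower bounds, and Section 4 concludes.

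## 2. Model and stability

### 2.1. Network class

A *continuous network with $N$ neurons* is a system

$$\frac{dz}{dt}=F(z,I),\qquad x=G(z,I),\qquad z\in R^N,\tag{3}$$

where $F$ and $G$ are continuous on $R^N\times\mathcal A$ and solutions are unique forward in time. Solutions then depend continuously on the initial point and on $I$ [12]. No Lipschitz condition is imposed, and the complexity of $F$ and $G$ is unrestricted. Let $Z_t(I)$ be the state at time $t$ of the trajectory starting at $0$.

**Definition 1.** Network (3) *solves (1) in real time* if the following hold.

- (R1) If $I\in\mathcal A$ and $F(z,I)=0$, then $G(z,I)$ is optimal for $I$.
- (R2) For each compact $\mathcal C\subset\mathcal A$, the states $Z_t(I)$ with $t\ge0$ and $I\in\mathcal C$ exist and lie in one compact set.
- (R3) As $t\to\infty$, $F(Z_t(I),I)\to0$ uniformly on each compact $\mathcal C\subset\mathcal A$.

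Condition (R1) holds whenever the output converges to a solution from every initial point. Conditions (R2) and (R3) say that, at a given tolerance, one signal range and one settling time serve a whole compact family of inputs.

**Definition 2.** Network (3) *uses $k$ weight arrays* if there are a fixed sequence $B_1,\dots,B_k$ of symbols from $\{D,D^T\}$ and continuous maps $v_i(z,I)$ with the following properties, where $a_i=B_iv_i$:

- the input $v_i$ is determined by $(z,d,a_1,\dots,a_{i-1})$;
- $F$ and $G$ are determined by $(z,d,a_1,\dots,a_k)$.

One array corresponds to $mn$ connection weights. The products $D^Te_1,\dots,D^Te_m$ reveal $D$, so Definition 2 is no restriction when $k\ge m$.

The usual stability theorems imply (R2) and (R3) when the equilibria are bounded.

**Lemma 1.** *Suppose that for each $I\in\mathcal A$ the equilibrium set is bounded, every equilibrium is Lyapunov stable, and every trajectory converges to an equilibrium. Then (R2) and (R3) hold.*

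**Proof.** Fix $I_0\in\mathcal A$ and $\varepsilon>0$. The equilibrium set $E$ of $I_0$ is compact and globally asymptotically stable, so it attracts compact sets uniformly [13]. Let $E_r$ denote its closed $r$-neighborhood. Choose successively:

- $r>0$ such that $\|F(\cdot,I_0)\|<\varepsilon$ on $E_{2r}$;
- $\delta\in(0,r)$ such that the trajectories of $I_0$ from $E_\delta$ stay in $E_r$;
- $T>0$ such that the trajectories of $I_0$ from $E_\delta\cup\{0\}$ lie in $E_{\delta/2}$ at time $T$.

For $I$ near $I_0$, the trajectories from $E_\delta\cup\{0\}$ differ from those of $I_0$ by at most $\delta/2$ on $[0,T]$, and $\|F(\cdot,I)\|<\varepsilon$ on $E_{2r}$. By induction, $Z_{iT}(I)\in E_\delta$ for all integers $i\ge1$, and $Z_t(I)\in E_{2r}$ for $t\ge T$. Covering $\mathcal C$ by finitely many such neighborhoods proves both conditions. □

### 2.2. Proposed model

Let $f(x)=\|x\|_1$ on $\Omega$ and $f(x)=+\infty$ elsewhere.

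**Lemma 2.** *Let $I\in\mathcal A$. A point $x$ is optimal if and only if*

$$Dx=d,\qquad D^T\lambda\in\partial f(x)\tag{4}$$

*for some $\lambda\in R^m$. The set of such pairs $(x,\lambda)$ is nonempty and bounded.*

**Proof.** The first statement is the Karush–Kuhn–Tucker theorem under the Slater condition. An optimal point exists because $\Omega$ is compact. Take a feasible $\bar x$ such that $\Omega$ contains the ball of radius $r>0$ about $\bar x$. For $\|e\|\le r$, (4) gives

$$\lambda^TDe\le f(\bar x+e)-f(x)\le\max_\Omega f.$$

Thus $D^T\lambda$ is bounded, and so is $\lambda$. □

Fix $0\le j\le m$. Let $(D_1,d_1)$ consist of the first $j$ rows of $(D,d)$, and $(D_2,d_2)$ of the others. Let $Q$ be the orthogonal projector onto $\ker D_1$, and put

$$\Pi(v)=\operatorname*{argmin}\{f(x)+\tfrac12\|x-v\|^2:\ D_1x=d_1\}.$$

The map $\Pi$ depends on $v$ only through $Qv$. A state vector $u\in R^n$ therefore has $j$ spare directions, and we store multipliers in them. For $z=(u,\nu)\in R^n\times R^{\max\{m-2j,0\}}$, define

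$$w=Qu,\qquad (\mu,\tau)=(D_1u,\nu),\qquad \mu\in R^{m-j},\quad \tau\in R^{\max\{2j-m,0\}}.\tag{5}$$

This is an invertible linear change of variables with $w\in\ker D_1$. Indeed, $u=w+D_1^T(D_1D_1^T)^{-1}\zeta$, where $\zeta$ consists of the first $j$ entries of $(\mu,\tau)$, and $\nu$ consists of the others. In these variables the network is as follows.

- *State equation*

$$\frac{d}{dt}\begin{pmatrix}w\\ \mu\\ \tau\end{pmatrix}=\begin{pmatrix}Qx-w\\ d_2-D_2x\\ -\tau\end{pmatrix}\tag{6}$$

- *Output equation*

$$x=\Pi(w+D_2^T\mu).\tag{7}$$

It has $\max\{m+n-2j,\ n\}$ neurons. It uses $j$ arrays to read $D_1$, one to form $D_2^T\mu$, and one to form $D_2x$.

### 2.3. Model comparisons

With $x=u-P_{[-1,1]^n}(u)$ as output, the model in [1] is

$$\frac{du}{dt}=\tilde x-x,\qquad \frac{d\mu}{dt}=d-D\tilde x,\qquad \tilde x=P_\Omega(2x-u+D^T\mu).$$

It uses two arrays, and its Lyapunov stability and global convergence are proved in [1]. At an equilibrium, $(x,\mu)$ satisfies (4) and $u-x\in[-1,1]^n$. By Lemmas 1 and 2, it solves (1) in real time.

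For $j=0$, the map $\Pi$ is soft thresholding followed by clipping. Then (6)–(7) is a proximal saddle flow of the kind studied in [14,15], whose Lyapunov argument we follow below. The saving of $2j$ neurons comes from eliminating $j$ equations and using the packing (5).

For $j\ge1$, the activation $\Pi$ is the solution map of a strongly convex program with $j$ equations. These models show that our lower bounds are nearly attained in the class (3). We do not claim that they are cheap to build.

### 2.4. Stability analysis

**Theorem 1.** *For $0\le j\le m$, model (6)–(7) is a continuous network that solves (1) in real time. For each admissible instance, all its equilibria are Lyapunov stable and every trajectory converges to one of them.*

**Proof.** By the rank and Slater conditions, the compact set $\{x\in\Omega:D_1x=d_1\}$ varies continuously with $I$. Hence the unique minimizer $\Pi(v)$ is continuous in $(v,I)$. The map (5) and its inverse are continuous in $I$, so $F$ and $G$ are continuous. As a proximal map, $\Pi$ is firmly nonexpansive. Thus $F$ is globally Lipschitz in $z$, and solutions are unique and global.

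An equilibrium is characterized by $\tau=0$, $w=Qx$, $Dx=d$ and

$$w+D_2^T\mu-x\in\partial f(x)+\operatorname{range}D_1^T.$$

Since $Qx-x\in\operatorname{range}D_1^T$, the equilibria are exactly the points $(Qx,\mu,0)$ for which (4) holds with some $\lambda=(\lambda_1,\mu)$. By Lemma 2, they form a nonempty bounded set and (R1) holds.

Fix an equilibrium, and let $\Delta$ denote the deviation from it. Then $Q\Delta x=\Delta x$, and firm nonexpansiveness gives

$$\Delta x^T(\Delta w+D_2^T\Delta\mu)\ge\|\Delta x\|^2.$$

For $\Phi=\frac12(\|\Delta w\|^2+\|\Delta\mu\|^2+\|\tau\|^2)$, it follows that

$$\begin{aligned}\frac{d\Phi}{dt}&=\Delta w^T(\Delta x-\Delta w)-\Delta\mu^TD_2\Delta x-\|\tau\|^2\\&\le-\|\Delta x-\Delta w\|^2-\|\tau\|^2=-\Big\|\frac{dw}{dt}\Big\|^2-\|\tau\|^2.\end{aligned}$$

So the equilibrium is stable and all trajectories are bounded.

Along a trajectory inside a limit set, $\Phi$ is constant. There $\tau=0$ and $w=Qx$ is constant. Since $D_1x=d_1$, both $x$ and $d\mu/dt$ are constant, and boundedness forces $d\mu/dt=0$. Every limit point is therefore an equilibrium. Centering $\Phi$ at such a point proves convergence, and Lemma 1 completes the proof. □

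## 3. Lower bounds

Choose $\bar x$ in the interior of $\Omega$ with no zero entry, and let $\sigma$ be its sign vector. Let $O$ be the open set of interior points of $\Omega$ with this sign vector. Then

$$\|x\|_1\ge\sigma^Tx\quad(x\in R^n),\qquad \|x\|_1=\sigma^Tx>0\quad(x\in O).\tag{8}$$

When $\sigma$ lies in the row space of $D$, every feasible point of $O$ is optimal. Both lower bounds come from the behavior of a network near such instances.

### 3.1. Networks with few weight arrays

We compare the dimension of a family of instances with the dimension of the subfamily that one equilibrium can serve. This idea goes back to the theory of message spaces in economics [16]. The additional difficulties here are that a network may choose among many optimal solutions, and that its array inputs are adaptive.

We use three facts about the topological dimension of a compact metric space $X$ [17].

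- (D1) If $X\subset R^e$, or if $X$ is a countable union of compact sets of dimension at most $e$, then $\dim X\le e$.
- (D2) If a continuous map $\varphi$ from $X$ to a metric space has all fibers of dimension at most $e$, then $\dim X\le\dim\varphi(X)+e$.
- (D3) If $\dim X\le e$, then every continuous map from a closed subset of $X$ to the sphere $S^e$ extends to $X$.

Consider the triples $\theta=(D,x,\mu)$ with

$$\operatorname{rank}D=m,\qquad x\in O,\qquad D^T\mu=\sigma,\qquad \mu_m\ne0.$$

The first $m-1$ rows of $D$, together with $x$ and $\mu$, identify this set with a nonempty open subset of $R^s$, where $s=mn+m$. Let $\Theta$ be a closed ball in it, which we identify with the unit ball of $R^s$.

For $c$ in a small closed ball $C\subset R^n$ centered at $0$, put

$$D_c=D-\frac{\mu c^T}{\|\mu\|^2},\qquad I_{\theta,c}=(D_c,D_cx),\qquad I_\theta=I_{\theta,0}.$$

If $C$ is small enough, these instances form a compact subset of $\mathcal A$. Fix a continuous network that solves (1) in real time, and let $K\subset R^N$ be the compact set that (R2) gives for this family. Define the compact set

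$$\mathcal E=\{(z,\theta)\in K\times\Theta:\ F(z,I_\theta)=0,\ G(z,I_\theta)=x\}.$$

The proof of the next lemma shows in particular that the network cannot prefer some optimal solutions to others: every $\theta\in\Theta$ occurs in $\mathcal E$.

**Lemma 3.** $\dim\mathcal E\ge mn+m$.

**Proof.** We first show that for every continuous $\psi:K\times\Theta\to\Theta$ there is $(z,\theta)\in\mathcal E$ with $\theta=\psi(z,\theta)$. For each $t$, Brouwer's theorem gives a fixed point of the following self-map of $\Theta\times C$:

$$(\theta,c)\mapsto\big(\psi(z,\theta),\ P_C(G(z,I_{\theta,c})-x)\big),\qquad\text{where } z=Z_t(I_{\theta,c}).$$

Let $t\to\infty$ along a sequence for which the fixed points and their states converge. By (R3), the limit $(z,\theta,c)$ satisfies

$$F(z,I_{\theta,c})=0,\qquad\theta=\psi(z,\theta),\qquad c=P_C(x'-x),$$

where $x'=G(z,I_{\theta,c})$. By (R1), $x'$ is optimal for $I_{\theta,c}$.

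Since $C$ is a ball, $c=\rho(x'-x)$ for some $\rho>0$. Both $x$ and $x'$ are feasible for $I_{\theta,c}$, and $D_c^T\mu=\sigma-c$. Hence $(\sigma-c)^T(x'-x)=0$, and (8) gives

$$\rho\|x'-x\|^2=\sigma^T(x'-x)\le\|x'\|_1-\|x\|_1\le0.$$

Thus $x'=x$, $c=0$ and $(z,\theta)\in\mathcal E$, as claimed.

Now suppose that $\dim\mathcal E\le s-1$. By (D3), there is a continuous $\chi:\mathcal E\to S^{s-1}$ with $\chi(z,\theta)=\theta$ whenever $\|\theta\|=1$. By Tietze's theorem, $-\chi$ extends to a continuous $\psi:K\times\Theta\to\Theta$. The claim gives a point of $\mathcal E$ with $\theta=-\chi(z,\theta)$. Then $\|\theta\|=1$ and $\theta=-\theta$, a contradiction. □

Assume from now on in this subsection that the network uses $k$ arrays, with $k<m$ and $k\le n-m$. For $(z,\theta)\in\mathcal E$, consider the first $i$ array inputs at $(z,I_\theta)$. Let $V_i\subset R^n$ be the span of those sent to $D$, and $W_i\subset R^m$ the span of those sent to $D^T$.

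**Lemma 4.** *If $(z,\theta)\in\mathcal E$, then $x\in V_k$ and $\mu\in W_k$.*

**Proof.** Let $d=Dx$, $\alpha\perp W_k$ and $\beta\perp V_k$. For small $\varepsilon\ne0$, the instance $(D+\varepsilon\alpha\beta^T,d)$ is admissible. By induction on $i$, it produces the same $v_i$ and $a_i$ at the state $z$. So $z$ is still an equilibrium with output $x$, and $x$ is optimal for the new instance.

Feasibility gives $\alpha\beta^Tx=0$. Since $k<m$, we may take $\alpha\ne0$. As $\beta\perp V_k$ is arbitrary, $x\in V_k$.

Next, $\mu^Td=\sigma^Tx>0$, so $x\notin\ker D$. If $V_k$ contained $\ker D$, its dimension would be at least $n-m+1>k$. Hence we may choose $\beta\perp V_k$ outside $\operatorname{range}D^T$. Optimality at $x\in O$ gives a vector $\mu'$ with

$$\sigma=D^T\mu'+\varepsilon(\alpha^T\mu')\beta.$$

Since $\sigma=D^T\mu$, this forces $\alpha^T\mu'=0$, and then $\mu'=\mu$. Thus $\alpha^T\mu=0$ for every $\alpha\perp W_k$. □

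**Lemma 5.** *For every $z$, the set $\mathcal E_z=\{\theta:(z,\theta)\in\mathcal E\}$ has dimension at most $mn-n+2k-2$.*

**Proof.** Put $p_i=\dim V_i$ and $q_i=\dim W_i$, so that $p_i+q_i\le i$. By Lemma 4, there are a first index $i'$ with $x\in V_{i'}$ and a first index $i''$ with $\mu\in W_{i''}$. As $x$ and $\mu$ are nonzero, these indices belong to arrays of different types. Hence $i'+i''\le2k-1$.

Partition $\mathcal E_z$ according to the values of $i'$, $i''$ and all $p_i,q_i$. Each of the finitely many parts is defined by prescribing ranks of continuous matrix functions, so it is a countable union of compact sets. By (D1), it suffices to bound the dimension of a compact subset $Y$ of one part.

Encode $\theta\in Y$ by the list

$$d,\ a_1,\ \dots,\ a_k,\ D,$$

with $x$ inserted just before $a_{i'}$ and $\mu$ inserted just before $a_{i''}$. This encoding is continuous and injective, so it is a homeomorphism onto its image. We show that, given the earlier entries, each entry lies in an affine space of known dimension. By (D2), applied to the successive truncations of the list, $\dim Y$ is at most the sum of these dimensions.

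(a) The entry $d$ contributes $m$.

(b) The matrices that reproduce the first $i$ products form an affine space $\mathcal M_i$ of dimension $r_i=(m-q_i)(n-p_i)$, with $r_0=mn$. The entries preceding $a_i$ determine $\mathcal M_{i-1}$ and $v_i$. The entry $a_i$ lies in the image of $\mathcal M_{i-1}$ under the $i$th product, which is a linear map with $\mathcal M_i$ as a fiber. So $a_i$ contributes at most $r_{i-1}-r_i$. The last entry $D$ contributes $r_k$. These numbers sum to $mn$.

(c) Two of the terms in (b) can be dropped. The input $v_{i'}$ is a linear combination of $x$ and earlier inputs to $D$. Since $Dx=d$, the preceding entries determine $a_{i'}$. This saves $r_{i'-1}-r_{i'}=m-q_{i'}$. In the same way, $D^T\mu=\sigma$ determines $a_{i''}$ and saves $n-p_{i''}$.

(d) The entries $x$ and $\mu$ lie in $V_{i'}$ and $W_{i''}$, which are determined by the preceding entries. The later of the two also satisfies $\sigma^Tx=d^T\mu$, where one side is already known and nonzero. Together they contribute at most $p_{i'}+q_{i''}-1$.

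Adding these contributions gives

$$\dim Y\le mn-n-1+(p_{i'}+q_{i'})+(p_{i''}+q_{i''})\le mn-n+2k-2.\qquad\square$$

**Theorem 2.** *Let $2\le k<m$ and $k\le n-m$. Every continuous network that uses $k$ weight arrays and solves (1) in real time has*

$$N\ge m+n-2k+2.$$

**Proof.** Apply (D2) to the projection $\mathcal E\to R^N$. Lemmas 3 and 5 give

$$mn+m\le\dim\mathcal E\le N+mn-n+2k-2.\qquad\square$$

### 3.2. Networks with any number of weight arrays

A network that knows $D$ might be expected to work in the feasible set, with $n-m$ neurons. We show that continuity in $D$ prevents this. As in the theory of nonlinear widths [18], we use an antipodal theorem to find two inputs that produce the same state.

Let $\mathrm{St}(j,p)$ be the Stiefel manifold of orthonormal $j$-frames in $R^p$. Odd maps from Stiefel manifolds were studied by Dai and Lam [19], and maps equivariant under all sign changes are treated in [20]. We need a statement in which only the last vector changes sign. We prove it in full and claim no priority for it.

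Cohomology is taken modulo 2, and $\mathrm{Sq}$ is the total Steenrod square. We use the following facts [21,22].

- (T1) $\mathrm{St}(j,p)$ is $(p-j-1)$-connected.
- (T2) Let $P$ be the projective bundle of a stably trivial vector bundle of rank $b+1$ over a compact manifold $B$. Then $H^*(P)=H^*(B)[\omega]/(\omega^{b+1})$, where $\omega$ is the first Stiefel–Whitney class of the tautological line bundle.
- (T3) $\mathrm{Sq}$ is a natural ring homomorphism, and $\mathrm{Sq}^b$ is squaring in degree $b$. On the Thom class of a bundle, $\mathrm{Sq}$ acts as multiplication by the total Stiefel–Whitney class.

**Lemma 6.** *Let $b\ge1$ and $p=2b+1$. Write the points of $S=\mathrm{St}(b+1,p)$ as $(A,y)$, where $y$ is the last vector. If $N<p$, then every continuous map $g:S\to R^N$ with $g(A,-y)=-g(A,y)$ has a zero.*

**Proof.** Suppose that $g$ has no zero. After normalizing and appending zero coordinates, we may regard $g$ as a map to $S^{2b}\subset R^p$ that is not onto.

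Let $B=\mathrm{St}(b,p)$, and let $\pi:S\to P$ be the quotient by $y\mapsto-y$. Then $P$ is the projective bundle of the stably trivial bundle over $B$ with fiber $A^\perp$, so (T2) applies. Let $\xi$ be the sum of $p$ copies of the tautological line bundle on $P$. Sections of $\xi$ correspond to maps $S\to R^p$ that are odd in $y$. Thus $(1-t)y+tg(A,y)$ defines a map of pairs over $P$,

$$(P\times[0,1],\ P\times\{0,1\})\to(\xi,\ \xi\setminus0).$$

The Thom class pulls back to $\delta\times\iota$, where $\delta\in H^{2b}(P)$ and $\iota$ generates $H^1([0,1],\{0,1\})$. By (T3),

$$\mathrm{Sq}\,\delta=(1+\omega)^{2b+1}\delta.\tag{9}$$

By (T2), we can write $\delta=\sum_{i=0}^b\delta_i\omega^{b-i}$ with $\delta_i\in H^{b+i}(B)$. By (T1), $\delta_0=0$.

We next show that $\delta_b\ne0$. Let $\gamma$ generate $H^{2b}(R^p\setminus0)$. The bundle $\pi^*\xi$ is trivial, and its Thom class is the coboundary of $\gamma$. Hence

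$$\pi^*\delta=y^*\gamma+g^*\gamma=y^*\gamma,$$

because $g$ is null-homotopic as a map to $S^{2b}$. Map the projective space $RP^{2b}$ to $S$ by sending the line of a unit vector $u$ to the last $b+1$ columns of $\mathrm{Id}-2uu^T$. The composite with $y$ is $[u]\mapsto e_p-2u_pu$. It collapses $\{u_p=0\}$ to $e_p$ and maps the complement homeomorphically onto $S^{2b}\setminus\{e_p\}$. Its degree modulo 2 is therefore one, so $\pi^*\delta\ne0$. Since $\pi^*\omega=0$, this proves $\delta_b\ne0$.

Finally, multiply (9) by the unit $(1+\omega)^{-b-1}$ and use $\mathrm{Sq}\,\omega=\omega(1+\omega)$:

$$\sum_{i=0}^b(\mathrm{Sq}\,\delta_i)\,\omega^{b-i}(1+\omega)^{-i-1}=\sum_{i=0}^b\delta_i\,\omega^{b-i}(1+\omega)^b.$$

The coefficient of $\omega^i$ in $(1+\omega)^{-i-1}$ is $\pm\binom{2i}{i}$, which is even for $i\ge1$. Comparing coefficients of $\omega^b$ gives

$$\mathrm{Sq}\,\delta_0=\sum_{i=0}^b\binom bi\delta_i.$$

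In degree $2b$ this reads $\delta_b=\delta_0^2=0$, a contradiction. □

Now let $n\ge\max\{2m,4\}$, $b=\lfloor n/2\rfloor-1$ and $p=2b+1$. Then $m-1\le b$ and $p\le n-1$. Identify $R^p$ isometrically with a subspace of $\sigma^\perp$.

For $(A,y)\in S$ and $0\le\eta\le1$, let $D$ have the rows

$$(\sigma-\eta y)^T,\ A_1^T,\ \dots,\ A_{m-1}^T,$$

and put $I(A,y,\eta)=(D,D\bar x)$. The rows are nonzero and orthogonal, so these instances form a compact set $\mathcal C_0\subset\mathcal A$.

Choose $r>0$ such that $O$ contains the closed ball of radius $2r$ about $\bar x$, and put $\kappa=2(1+\|\bar x\|^2)^{1/2}$. With $\operatorname{opt}(I)$ denoting the optimal value, measure the error of a point $x\in R^n$ by

$$\operatorname{err}(x,I)=\max\{\|x\|_1-\operatorname{opt}(I),\,0\}+\|Dx-d\|.$$

**Lemma 7.** *The instances $I^\pm=I(A,\pm y,\eta)$ satisfy $\|I^+-I^-\|\le\kappa\eta$. Moreover, for all $x^\pm\in R^n$,*

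$$\operatorname{err}(x^+,I^+)+\operatorname{err}(x^-,I^-)\ge\eta\,(2r-\|x^+-x^-\|).\tag{10}$$

**Proof.** The two instances differ only in their first rows, by $2\eta(y^T,y^T\bar x)$. This gives the first claim.

The point $\bar x-r(y+\eta\sigma/n)$ lies in $O$ and is feasible for $I^+$. Hence $\operatorname{opt}(I^+)\le\sigma^T\bar x-r\eta$. For $I^+=(D,d)$ and any $x$, (8) gives

$$\|x\|_1\ge\sigma^T\bar x+\eta y^T(x-\bar x)+(Dx-d)_1.$$

Therefore $\operatorname{err}(x^+,I^+)\ge\eta\,(r+y^T(x^+-\bar x))$. Adding the corresponding inequality for $-y$ proves (10). □

**Theorem 3.** *Let $n\ge\max\{2m,4\}$ and $p=2\lfloor n/2\rfloor-1$.*

(i) *Every continuous network that solves (1) in real time has $N\ge p\ge n-2$.*

(ii) *Let $N<p$, and let $Z:\mathcal C_0\to R^N$ be continuous. Suppose that an output map $G(z,\cdot)$ is $L$-Lipschitz on $\mathcal C_0$ for every $z\in Z(\mathcal C_0)$, where $L\ge r/\kappa$. Then some $I\in\mathcal C_0$ has*

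$$\operatorname{err}\big(G(Z(I),I),I\big)\ge\frac{r^2}{2\kappa L}.$$

**Proof.** Let $N<p$ and $\eta\in(0,1]$. For any continuous $Z:\mathcal C_0\to R^N$, apply Lemma 6 to

$$g(A,y)=Z(I(A,y,\eta))-Z(I(A,-y,\eta)).$$

This gives a pair $I^\pm$ as in Lemma 7 with $Z(I^+)=Z(I^-)$.

(i) Suppose that a real-time network has $N<p$, and let $K$ be the compact set that (R2) gives for $\mathcal C_0$. By uniform continuity, we can fix $\eta\in(0,1]$ such that $\|G(z,I)-G(z,I')\|\le r$ whenever $z\in K$, $I,I'\in\mathcal C_0$ and $\|I-I'\|\le\kappa\eta$.

Take the pair above for $Z=Z_t$, and let $t\to\infty$ along a sequence for which the frames and the common states converge. By (R3), the limiting state is an equilibrium for both instances of the limiting pair $I^\pm$. By (R1), its two outputs have zero error, so (10) shows that they are at least $2r$ apart. This contradicts the choice of $\eta$.

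(ii) Take $\eta=r/(\kappa L)$. The two outputs at the common state are at most $r$ apart. By (10), one of the two errors is at least $\eta r/2$. □

Part (ii) assumes neither stability nor exactness. The map $Z$ may be the state of a time-varying network at any chosen time, provided that this state depends continuously on the data. Thus a network with fewer than $p$ neurons can become uniformly accurate on $\mathcal C_0$ only by increasing its output gain without bound.

### 3.3. The fewest neurons

**Theorem 4.** *Let $4\le m\le n/2$, $k\ge2$ and $M=\max\{m+n-2k+4,\ n\}$. The least number $N_k$ of neurons of a continuous network that uses $k$ weight arrays and solves (1) in real time satisfies*

$$M-2\le N_k\le M.$$

**Proof.** The upper bound follows from Theorem 1 with $j=\min\{k-2,m\}$, any unused arrays receiving zero input. If $2k\ge m+4$, then $M=n$ and Theorem 3(i) gives the lower bound. Otherwise $k\le(m+3)/2<m\le n-m$, and Theorem 2 gives it. □

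**Remark 1.** For $k=2$, Theorem 2 needs only $3\le m\le n-2$. The model in [1] is within two neurons of optimal among continuous real-time networks with two arrays throughout this larger range.

**Remark 2.** The lower bounds use the differential equation only through the continuity of $Z_t$. They therefore hold for every continuous iteration $z_{t+1}=z_t+F(z_t,I)$ that satisfies (R1)–(R3) at integer times. Also, (1) is a linear program when $l=0$. The bounds thus apply to networks of the same class for linear or convex programming with equality and box constraints.

**Remark 3.** The proofs use correctness on instances with several optimal solutions, which the convergence theorem of [1] also covers. Theorems 2 and 3(i) do not apply to networks that are discontinuous in the state or the data, or that fail (R2) or (R3).

## 4. Conclusion

For $4\le m\le n/2$, we have determined within two the least number of neurons of a continuous real-time network for (1), for every number $k\ge2$ of weight arrays. It is about $m+n$ with two arrays, decreases by two per additional array, and stops at about $n$. We have not determined the exact value within this gap, or the value for unrestricted $k$ when $n<2m$. It also remains open whether the intermediate sizes can be reached with componentwise activations.
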